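# From Pairwise to Nodewise Transport: Testing Every Edge of a Graphical Model with One Flow per Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport maps turn a conditional independence hypothesis into an unconditional one, but every hypothesis needs its own pair of maps. A graphical model on $p$ variables therefore needs $p(p-1)$ flows. We ask whether $p$ flows suffice, each transporting one variable to a Gaussian given all the others. For positive densities with continuously differentiable conditional distribution functions, they do: an edge is absent exactly when one of its two residuals is independent of the other residual and the remaining variables. Under an ordering condition, the copula of the residuals is the Legendre transform of the conditional copula, and Kendall's tau changes sign exactly. Smoothness is essential. Every copula can be approximated by one with a positive Hölder density whose residuals are exactly independent. Finally, we construct a bias-corrected test from the $p$ flows. It is asymptotically valid when their Hellinger errors are $o(n^{-1/4})$, and it has the local power of the same test computed from exact pairwise flows.

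## 1 Introduction

Let $\mathbf W=(W_1,\dots,W_p)$ be a random vector. For a pair $i\ne j$, write $X=W_i$ and $Y=W_j$, and collect the other coordinates in $\mathbf Z$. We consider, for every pair, the hypothesis

$$H_0:\ X\perp\!\!\!\perp Y\mid \mathbf Z\quad\text{versus}\quad H_1:\ X\not\perp\!\!\!\perp Y\mid\mathbf Z. \tag{1.1}$$

The pairs satisfying $H_1$ are the edges of the conditional independence graph. For a positive density, these edges also determine whether any two blocks of coordinates are independent given the rest.

He, Gao, Zhu and Huang (2025) test (1.1) by transporting $X\mid\mathbf Z$ and $Y\mid\mathbf Z$ to Gaussian residuals with two rectified flows. Their Lemma 1 shows that $H_0$ is equivalent to an unconditional independence of these residuals. It extends earlier reductions based on conditional distribution functions (Song, 2009; Bergsma, 2011; Cai et al., 2022). The doubly robust generative tests of Shi et al. (2021) and Zhang et al. (2024) also use two conditional models. Since $\mathbf Z$ changes with the pair, applying any of these methods to the whole graph involves $p(p-1)$ conditional laws. Zhao et al. (2026) address the cost of repeated testing by a different route, reusing flow matching for conditional resampling.

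Gaussian models need only $p$ regressions, one of each variable on all the others (Meinshausen and Bühlmann, 2006). The correlation of two such *nodewise* residuals is minus the partial correlation, and a bias correction turns this identity into a test (Liu, 2013; Janková and van de Geer, 2017).

Two works come closest to a non-Gaussian version. Kaiser, Lahiri and Nordman (2012) proved that the nodewise probability integral transforms of non-adjacent sites are independent, and used this for goodness of fit. An edge test needs the converse. Liaw et al. (2025), building on Morrison et al. (2017), learn one transport map per node and threshold estimated mixed derivatives of the log-density. The threshold is a tuning parameter, not a calibrated critical value.

In this work, we ask whether the equivalence of He et al. survives when each flow also conditions on the other variable under test. The difficulty is that each residual has already been made independent of the other variable, so it is unclear why any dependence should remain. To our knowledge, this question has not been studied beyond Gaussian copulas. Our contributions are as follows.

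1. *An equivalence for nodewise residuals.* The equivalence holds when the transport maps are $C^1$ (Theorem 1). Under stochastic monotonicity, the covariance matrix of the residuals already has the zero pattern of the graph (Theorem 2).

2. *A nonparametric form of the partial correlation identity.* For ordered pairs, passing to residuals is an involution on copulas that reverses Kendall's tau (Theorem 3). On smooth classes, it preserves the size of weak dependence exactly (Theorem 4).

3. *Complete failure at low regularity.* Among positive Hölder densities, exactly independent residuals are compatible with a copula arbitrarily close to any prescribed one (Theorem 5).

4. *A calibrated test from $p$ flows.* The test has second-order bias under $H_0$, is consistent against all smooth alternatives, and loses no local power (Theorem 6 and Corollary 7).

Section 2 gives the population results, Section 3 develops the test, and Section 4 concludes. All proofs are in the Appendix.

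*Notation.* The vector $\mathbf W$ has a continuous positive density $q$ on $\mathbb R^p$ that is integrable along every coordinate line. The conditional density and distribution function of $W_j$ given $\mathbf W_{-j}$ are $q_j$ and $F_j$, regarded as functions of $\mathbf w$. We write $\Phi$ for the standard normal distribution function and $\tau$ for Kendall's tau.

## 2 Basic Formulation

We define the residuals in Section 2.1 and state the equivalence in Section 2.2. Section 2.3 describes their joint law, and Section 2.4 shows what happens without smoothness.

### 2.1 Nodewise Transport Residuals

Consider the rectified flow for the interpolation $(1-t)W_{j,0}+tW_j$, conditional on $\mathbf W_{-j}$, where $W_{j,0}$ is an independent standard normal variable. In one dimension, the continuity equation says that each trajectory keeps its quantile level. Running the flow from $t=1$ to $t=0$ therefore gives the following variable.

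**Definition 1 (Nodewise residual).** The residual of node $j$ is $\xi_j=\Phi^{-1}\{F_j(\mathbf W)\}$.

For the pair in (1.1), put $\xi=\xi_i$, $\eta=\xi_j$, $U=\Phi(\xi)$ and $V=\Phi(\eta)$. Under either hypothesis, $\xi$ and $\eta$ are standard normal and

$$\xi\perp\!\!\!\perp(Y,\mathbf Z),\qquad \eta\perp\!\!\!\perp(X,\mathbf Z). \tag{2.1}$$

Under $H_0$ they equal the pairwise residuals of He et al. Under $H_1$ they do not.

### 2.2 From Independence Back to Conditional Independence

**Assumption 1.** For almost every $\mathbf z$, the functions $F_i$ and $F_j$ are continuously differentiable in $(x,y)$.

**Theorem 1 (Nodewise equivalence).** *Under Assumption 1,*

$$X\perp\!\!\!\perp Y\mid\mathbf Z\iff \eta\perp\!\!\!\perp(\xi,\mathbf Z)\iff\xi\perp\!\!\!\perp(\eta,\mathbf Z).$$

The proof follows a level curve of $\xi$. If the residuals are independent, then along this curve $\eta$ is a $C^1$ transport of $Y$ to the Gaussian. Such a transport cannot fold, so it is the same on every curve.

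**Remark 1.** We prove the implication from right to left for a vector $X$ and an arbitrary $C^1$ family of diffeomorphic transports satisfying (2.1). Only $Y$ must be scalar. If both variables are two-dimensional, this general statement is false even for $C^\infty$ transports; see Appendix A.2.

For monotone dependence, both Assumption 1 and the vector $\mathbf Z$ can be dropped from the criterion.

**Theorem 2 (Residual covariance).** *Suppose that $F_j$ is nonincreasing in $x$ for all $(y,\mathbf z)$. Then $\operatorname{cov}(\xi,\eta)\le0$, with equality if and only if $H_0$ holds. If $F_j$ is nondecreasing in $x$, the same holds with the inequality reversed.*

The hypothesis holds for every pair if $q$ is $C^2$ and none of the functions $\partial_i\partial_j\log q$, $i\neq j$, changes sign. For such laws, the zero pattern of $\operatorname{cov}(\xi_1,\dots,\xi_p)$ is exactly that of the graph. For a Gaussian law, this matrix is the precision matrix scaled to unit diagonal.

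### 2.3 Duality between Variables and Residuals

In this section and the next we fix $\mathbf Z=\mathbf z$, so that $(X,Y)$ is bivariate. Let $R$ and $S$ be the marginal probability integral transforms of $X$ and $Y$. Let $C$ be the copula of $(X,Y)$ and $C^*$ the copula of $(\xi,\eta)$.

**Definition 2 (Ordered pair).** The pair $(X,Y)$ is *ordered* if, for any distinct points $(x,y)$ and $(x',y')$, the corresponding values $(u,v)$ and $(u',v')$ of $(U,V)$ satisfy

$$\max\{(x-x')(u-u'),\ (y-y')(v-v')\}>0.$$

**Theorem 3 (Duality).** *If $(X,Y)$ is ordered, then:*

1. $C^*(U,V)=US+RV-C(R,S)$;
2. $\tau(\xi,\eta)=-\tau(X,Y)$;
3. *the nodewise residuals of $(\xi,\eta)$ are $\Phi^{-1}(R)$ and $\Phi^{-1}(S)$.*

Since $(V,U)=\nabla C(R,S)$, part 1 says that $C^*$ is the classical Legendre transform of $C$, with its arguments exchanged. Part 3 says that taking residuals twice returns the original copula.

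**Example 1.** The following pairs are ordered, as verified in Appendix B.2.

(a) Pairs with a Gaussian or Student copula.

(b) Pairs with density $e^{-H}$, where $H\in C^2$, $|H_{xy}|\le\lambda H_{xx}$ and $|H_{xy}|\le\mu H_{yy}$ for positive constants with $\lambda\mu<1$.

For smooth laws, weak dependence of the residuals forces the pair to be ordered. Define

$$D(X,Y)=\operatorname*{ess\,sup}_x\ \sup_y\,\big|P(Y\le y\mid X=x)-P(Y\le y)\big|,$$

which vanishes exactly under independence.

**Theorem 4 (Stability).** *For every $M$ there is $r_M>0$ with the following property. Suppose the copula density $c$ of $(X,Y)$ satisfies $c\ge1/M$ and $\|c\|_{C^2([0,1]^2)}\le M$. If $D(\xi,\eta)<r_M$, then $(X,Y)$ is ordered and $D(\xi,\eta)=D(X,Y)$. Hence, throughout this class,*

$$D(\xi,\eta)\ge\min\{D(X,Y),\,r_M\}.$$

### 2.4 Failure without Smoothness

If zeros of the density are allowed, a counterexample is easy. Take the uniform law on $[0,\tfrac12]^2\cup[\tfrac12,1]^2$. The residuals record only the position within a square, so they are independent. One might expect positivity to remove the problem, as it does for the intersection property of conditional independence. It does not.

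**Theorem 5 (Any dependence can be hidden).** *For every bivariate copula $C_0$ and every $\varepsilon>0$, there is a pair $(X,Y)$ with standard normal margins such that:*

1. *its copula density is strictly positive and Hölder continuous on $[0,1]^2$, with exponent $1/500$;*
2. *its copula satisfies $\|C-C_0\|_\infty<\varepsilon$;*
3. *its nodewise residuals are exactly independent.*

For instance, $X$ and $Y$ may have correlation above $0.99$ while $\xi\perp\!\!\!\perp\eta$. The exponent has not been optimized.

The proof adds oscillations at increasingly fine scales. The correlation between the oscillations at one scale cancels the residual dependence left by the previous scale. This strategy is borrowed from convex integration (Nash, 1954; De Lellis and Székelyhidi, 2013), although no result of that theory is used.

## 3 Methodology

We construct the test in Section 3.1, study a single pair in Section 3.2, and treat all pairs together in Section 3.3.

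### 3.1 Test Statistic

Estimated nodewise residuals cannot simply be inserted into an independence test. If $X$ and $Y$ are independent standard normal variables, the estimates $\hat\xi=X-\epsilon Y$ and $\hat\eta=Y$ have covariance $-\epsilon$, which is of first order in the estimation error. We remove this bias with the same $p$ flows, in analogy with the Gaussian correction of Liu (2013).

Split an i.i.d. sample of size $n$ into a training set of size $n_1$ and a test set $\mathbf W^{(1)},\dots,\mathbf W^{(n_2)}$.

*Step 1. Estimation of the $p$ flows.* For each $j$, learn a transport for $W_j\mid\mathbf W_{-j}$ from the training set. Let $\hat q_j$ and $\hat F_j$ be the conditional density and distribution function that it generates. The estimates need not be compatible with any joint law. Let $\hat P_j$ be the operator that averages a function of $\mathbf w$ over $w_j\sim\hat q_j(\cdot\mid\mathbf w_{-j})$.

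*Step 2. Construction of the features.* Let $\mathbf e(u)=(2^{-k}\cos k\pi u)_{k\ge1}\in\ell^2$, and let $\Psi$ be the unit-norm feature map of a Gaussian kernel. Define

$$\hat A(\mathbf w)=\mathbf e\{\hat F_i(\mathbf w)\}\otimes\mathbf e\{\hat F_j(\mathbf w)\}\otimes\Psi(\mathbf z).$$

Let $A$ be the same expression with the true $F_i$ and $F_j$, and put $\theta_{ij}=\mathbb EA(\mathbf W)$.

*Step 3. Bias correction.* Set

$$\Gamma=\hat A-\hat P_i\hat A-\hat P_j\hat A,\qquad T_{ij}=\Big\|\frac1{n_2}\sum_{k=1}^{n_2}\Gamma(\mathbf W^{(k)})\Big\|.$$

The corrections are one-dimensional integrals, which we take to be evaluated exactly. They require no further training.

*Step 4. Obtaining the $p$-value.* For $b=1,\dots,B$, multiply the summands by independent uniform signs and call the resulting statistic $T_{ij}^{(b)}$. Report

$$p_B=\frac{1+\#\{b:T_{ij}^{(b)}\ge T_{ij}\}}{B+1}.$$

### 3.2 Asymptotics of the Test Statistic

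Some restriction on the null model is unavoidable (Shah and Peters, 2020). We measure the accuracy of the flows by

$$h^2=\max_j\ \mathbb E_{\mathbf W_{-j}}\int\big(\hat q_j^{1/2}-q_j^{1/2}\big)^2\,dw_j .$$

**Assumption 2.** $n_2h^4\to0$ in probability.

This condition concerns the generated laws, whereas He et al. place their condition on the velocity fields. It involves no derivatives of the estimated densities. It permits an even split when $h=o_p(n^{-1/4})$.

For comparison, let $p_B^\circ$ be the *oracle pairwise* $p$-value. It is computed as above, with $\Gamma$ replaced by $\mathbf e\{F(X\mid\mathbf Z)\}\otimes\mathbf e\{F(Y\mid\mathbf Z)\}\otimes\Psi(\mathbf Z)$. Thus it uses the exact residuals of He et al.

**Theorem 6.** *Let $p$ be fixed and $n_2,B\to\infty$.*

1. *Under $H_0$ and Assumption 2, $p_B\stackrel d\to\mathrm{Uniform}(0,1)$ and $p_B-p_B^\circ\stackrel p\to0$.*
2. *Consider alternatives that have the same laws of $(X,\mathbf Z)$ and $(Y,\mathbf Z)$ as a null law satisfying Assumption 2. If the law of the whole sample is contiguous to its law under that null, then again $p_B-p_B^\circ\stackrel p\to0$.*
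3. *Under a fixed alternative satisfying Assumption 1 or the hypothesis of Theorem 2, if $h\stackrel p\to0$, then $T_{ij}\stackrel p\to\|\theta_{ij}\|>0$ and $p_B\stackrel p\to0$.*

Part 2 covers the densities $q(1+n^{-1/2}s)$ with $s$ bounded and $\mathbb E(s\mid X,\mathbf Z)=\mathbb E(s\mid Y,\mathbf Z)=0$. Against these alternatives, replacing $p(p-1)$ exact flows by $p$ estimated flows costs no asymptotic power.

### 3.3 Combining Results across All Pairs

**Corollary 7.** *Condition on the training set and suppose $h\le\bar h$. Put*

$$t=3n_2^{-1/2}\big\{1+\sqrt{2\log(p^2/\alpha)}\big\},$$

*and declare an edge when $T_{ij}>t+25\bar h^2$. For every $p$ and $n_2$, with probability at least $1-\alpha$, no false edge is declared and every pair with $\|\theta_{ij}\|>2t+10\bar h+25\bar h^2$ is declared.*

## 4 Conclusion

For smooth positive densities, one transport per variable reduces all the hypotheses (1.1) to unconditional independence. The Gaussian sign reversal of partial correlations is a special case of a Legendre duality of copulas. The reduction depends on regularity, unlike its pairwise counterpart, and the example in Section 2.4 indicates that power can be poor for well-separated mixtures.

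Our results are theoretical, and the finite-sample behavior of the test has not been studied numerically. Two questions remain open. One is the critical regularity between the Hölder class of Theorem 5 and $C^1$. The other is whether Theorem 1 holds for two vector-valued nodes when both transports are rectified flows.

# Appendix

## A Proofs for the Equivalence

### A.1 Proof of Theorem 1

*Step 1. The direct implication.* By (2.1), each residual is independent of $\mathbf Z$. Both unconditional statements in the theorem are therefore equivalent to $\xi\perp\!\!\!\perp\eta\mid\mathbf Z$. Under $H_0$, $\xi$ is a function of $(X,\mathbf Z)$ and $\eta$ is a function of $(Y,\mathbf Z)$, so this relation holds.

*Step 2. The converse.* We allow $X\in\mathbb R^d$, as in Remark 1, and condition on $\mathbf Z=\mathbf z$. For almost every $\mathbf z$, we have $\xi=f(X,Y)$ and $\eta=g(X,Y)$, where $f,g$ are $C^1$ and each $f(\cdot,y)$ is a diffeomorphism of $\mathbb R^d$. Both residuals are standard normal, and

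$$\xi\perp\!\!\!\perp Y,\qquad\eta\perp\!\!\!\perp X,\qquad\xi\perp\!\!\!\perp\eta .$$

Let $a(\cdot,y)$ be the inverse of $f(\cdot,y)$, and set $\phi(u,y)=g\{a(u,y),y\}$. The implicit function theorem shows that $\phi$ is $C^1$. Since $\eta=\phi(\xi,Y)$ and $\xi\perp\!\!\!\perp Y$, the law of $\eta$ given $\xi=u$ is that of $\phi(u,Y)$. Hence

$$\phi(u,Y)\sim\mathrm{Normal}(0,1) \tag{A.1}$$

for almost every $u$, and by continuity for every $u$.

Suppose $\partial_y\phi(u,y_0)=0$. The density of $Y$ is locally bounded below, because $q$ is continuous and positive. Thus $[y_0-r,y_0+r]$ has probability at least a constant times $r$. Its image under $\phi(u,\cdot)$ has length $o(r)$, and hence Gaussian measure $o(r)$. This contradicts (A.1).

So $\partial_y\phi$ never vanishes and has one sign on $\mathbb R^{d+1}$. By (A.1), $\phi(u,y)=\pm\Phi^{-1}\{F_Y(y)\}$ with a fixed sign, where $F_Y$ is the distribution function of $Y$. Therefore $Y$ is a function of $\eta$, which is independent of $X$. ∎

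### A.2 The Counterexample in Remark 1

Let $w(x)=\chi(\|x\|^2)(-x_2,x_1)$ be a nonzero, smooth, compactly supported vector field on $\mathbb R^2$. Its flow $S_t$ preserves norm and area, and hence the Gaussian law. Choose a smooth compactly supported $b$ with $\dot b:=w\cdot\nabla b\not\equiv0$. For independent standard normal $\xi,\eta\in\mathbb R^2$, put

$$X=S_{\epsilon b(\eta)}(\xi),\qquad Y=S_{\epsilon b(\xi)}(\eta).$$

Then $X$ and $Y$ are standard normal, $X\perp\!\!\!\perp\eta$ and $Y\perp\!\!\!\perp\xi$. For small $\epsilon$, the maps sending $(\xi,\eta)$ to $(X,Y)$, $(\xi,Y)$ and $(X,\eta)$ are $C^1$-close to the identity, so they are diffeomorphisms. Thus $\xi$ and $\eta$ are smooth invertible transports satisfying (2.1).

Since $DS_t(x)w(x)=w(S_tx)$, the first map has Jacobian determinant $1-\epsilon^2\dot b(\xi)\dot b(\eta)\not\equiv1$. It preserves the norm, so $(X,Y)$ is not standard normal on $\mathbb R^4$. Hence $X$ and $Y$ are dependent. ∎

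### A.3 Proof of Theorem 2

Redraw $X$ independently from its law given $(Y,\mathbf Z)$, and let $\xi',\eta'$ be the resulting residuals. Because $\mathbb E(\xi\mid Y,\mathbf Z)=0$,

$$\operatorname{cov}(\xi,\eta)=\tfrac12\,\mathbb E\{(\xi-\xi')(\eta-\eta')\}.$$

As functions of $x$, $\xi$ is strictly increasing and $\eta$ is monotone. This gives the sign.

If the covariance is zero, then $\eta=\eta'$ almost surely. Since $q>0$, $F_j$ then agrees Lebesgue-almost everywhere with a function of $(y,\mathbf z)$, which is $H_0$. The reverse implication follows from Step 1 of A.1, which used no smoothness. ∎

## B Proofs for the Duality

We use the following result (Gale and Nikaido, 1965; Moré and Rheinboldt, 1973). If a $C^1$ map $G$ on a rectangle has a Jacobian whose principal minors are everywhere positive, then $\max_k(x_k-x_k')\{G_k(x)-G_k(x')\}>0$ for $x\ne x'$. In particular, a pair is ordered if the map $(x,y)\mapsto(u,v)$ is $C^1$ with positive Jacobian determinant.

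### B.1 Proof of Theorem 3

Fix $(x,y)$, with corresponding values $(u,v)$ and $(r,s)$. By Definition 2, at least one factor vanishes in

$$\{\mathbf 1(U\le u)-\mathbf 1(X\le x)\}\,\{\mathbf 1(V\le v)-\mathbf 1(Y\le y)\}.$$

Taking expectations and using (2.1) gives $C^*(u,v)-us-rv+C(r,s)=0$. This is part 1.

Since $\mathbb E(US)=\mathbb E(RV)=1/4$, part 1 gives

$$\tau(\xi,\eta)+\tau(X,Y)=4\,\mathbb E\{C^*(U,V)+C(R,S)\}-2=0.$$

On a level curve of $U$, Definition 2 makes $V$ a strictly increasing function of $Y$. The conditional probability integral transform of $V$ given $U$ therefore equals that of $Y$ given $U$. The latter is $S$, because $Y\perp\!\!\!\perp U$. The other coordinate is symmetric. ∎

### B.2 Verification of Example 1

(a) Being ordered is invariant under increasing transformations of each variable and each residual. In the Gaussian case, the map is equivalent to $(x-\rho y,\ y-\rho x)$, whose determinant is $1-\rho^2>0$. In the Student case, after rescaling, it is equivalent to

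$$\Big(\frac{x-\rho y}{\sqrt{1+y^2}},\ \frac{y-\rho x}{\sqrt{1+x^2}}\Big).$$

Its determinant has the sign of $(1+x^2)(1+y^2)-(\rho+xy)^2$, which is positive for $|\rho|<1$.

(b) The first inequality gives $H_x(x+\lambda|t|,y+t)\ge H_x(x,y)$ for all $t$. So the law of $X-\lambda|t|$ given $Y=y+t$ is below the law of $X$ given $Y=y$ in likelihood ratio order. Hence $u(x+\lambda|t|,y+t)\ge u(x,y)$.

It follows that $|x-x'|>\lambda|y-y'|$ implies $(x-x')(u-u')>0$. Likewise, $|y-y'|>\mu|x-x'|$ implies $(y-y')(v-v')>0$. Since $\lambda\mu<1$, any two distinct points satisfy one of these conditions. ∎

### B.3 Proof of Theorem 4

Pass to uniform margins. Let $a(\cdot,y)$ be the inverse of $x\mapsto u(x,y)$, and put $\phi(u,y)=v\{a(u,y),y\}$. The bounds on $c$ give $|\partial_y^2\phi|\le L$ for some $L=L(M)\ge2$. Set $r_M=1/(4L)$.

Let $d(u)$ be the Kolmogorov distance between the law of $\phi(u,Y)$ and the uniform law. This law is weakly continuous in $u$, so $d$ is lower semicontinuous. Therefore $D(\xi,\eta)=\sup_ud(u)$.

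If $\partial_y\phi(u,y_0)=0$, then an interval of length $1/L$ with endpoint $y_0$ is mapped into an interval of length at most $1/(2L)$. This forces $d(u)\ge r_M$.

Hence $D(\xi,\eta)<r_M$ implies that $\partial_y\phi$ never vanishes. It is positive, because $\phi(u,0)=0$ and $\phi(u,1)=1$. The Jacobian determinant of $(u,v)$ equals $c\,\partial_y\phi$, so the pair is ordered. Finally, monotonicity gives $d(u)=\sup_y|\phi(u,y)-y|$, and so

$$D(\xi,\eta)=\sup_{x,y}|v(x,y)-y|=D(X,Y).\qquad∎$$

## C Proof of Theorem 5

In this appendix, $K$ and the constants in $O(\cdot)$ are absolute, and $K$ may change between occurrences. For a bounded copula density $c$, define

$$u_c(x,y)=\int_0^xc(s,y)\,ds,\qquad v_c(x,y)=\int_0^yc(x,s)\,ds .$$

Let $\rho_c$ be the image of $c\,dx\,dy$ under $(u_c,v_c)$. It has uniform margins. Put

$$E_c(u,v)=\rho_c([0,u]\times[0,v])-uv .$$

This function is $2$-Lipschitz, and our goal is $E_c=0$.

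Call $\psi$ a *test function* if it is $1$-Lipschitz and $|\psi|\le1$. Approximating quadrant indicators by ramps gives

$$\|E_c\|_\infty\le K\sup_\psi|\rho_c(\psi)-\mathrm{Leb}(\psi)|^{1/2}. \tag{C.1}$$

Since $\|u_c-u_{\bar c}\|_1$ and $\|v_c-v_{\bar c}\|_1$ are at most $\|c-\bar c\|_1$, we also have

$$|\rho_c(\psi)-\rho_{\bar c}(\psi)|\le(1+2\|\bar c\|_\infty)\,\|c-\bar c\|_1. \tag{C.2}$$

Let $I\subset(0,1)$ be a closed interval of length at least $1/2$. Let $\mathcal C(I,L)$ consist of the $L$-Lipschitz copula densities with

$$c=1\text{ outside }I^2,\qquad 1/L\le c\le L,\qquad\|E_c\|_\infty\le L^{-1/3}.$$

For such $c$, the map $(u_c,v_c)$ sends $I^2$ into itself and is the identity elsewhere. Thus $\rho_c-\mathrm{Leb}$ and $E_c$ are supported in $I^2$. We extend $E_c$ by zero to $\mathbb R^2$.

**Lemma C.1 (One correction).** *There is an absolute constant $L_*$ with the following property. Let $L\ge L_*$ and $c\in\mathcal C(I,L)$. Suppose that the closed $L^{-1/18}$-neighborhood $J$ of $I$ lies in $(0,1)$. Then some $c'\in\mathcal C(J,L^{24})$ satisfies $|c'/c-1|\le KL^{-1/18}$.*

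*Proof.* Put $\delta=L^{-1/9}$ and $\ell=L^{-1/18}$, so that $\|E_c\|_\infty\le\delta^3$. Choose a smooth $\zeta:\mathbb R\to[0,1]$ that is supported in $J$ and equals one within distance $\ell/2$ of $I$. We may require $|\zeta'|\le K/\ell$ and $|\zeta''|\le K/\ell^2$. Angle brackets will denote uniform averages over auxiliary variables $a,b\in[-\delta,\delta]$.

*Step 1. Split the smoothed error into local pieces.* Let

$$G(u,v)=\langle E_c(u-a,v-b)\rangle_{a,b},\qquad g=\partial_u\partial_vG.$$

Then $g$ is the density of $\rho_c-\mathrm{Leb}$ convolved with the uniform law on $[-\delta,\delta]^2$. Differentiating $G$ once in a variable replaces the corresponding average by a difference quotient. Hence $G$, its first derivatives, and $g$ are bounded by $\delta^3$, $\delta^2$ and $\delta$, respectively. Their Lipschitz constants are at most $2$, $2/\delta$ and $2/\delta^2$.

Take a smooth nonnegative partition of unity $\chi_k(u)=\chi(4u/\delta-k)$, $k\in\mathbb Z$, with $\chi$ supported in $[-1,1]$. Define

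$$g_{kl}=\partial_u\partial_v\{\chi_k(u)\chi_l(v)G(u,v)\}.$$

These functions sum to $g$. Each is bounded by $K\delta$, is $K\delta^{-2}$-Lipschitz, and integrates to zero in either variable.

Keep only the indices with $g_{kl}\not\equiv0$. For these, $\chi_k$ and $\chi_l$ are supported within $2\delta$ of $I$, where $\zeta=1$. Integration by parts gives, for large $L$,

$$m_{kl}:=\rho_c(\chi_k\otimes\chi_l)=\frac{\delta^2}{16}+\iint E_c\,\chi_k'(u)\chi_l'(v)\,du\,dv\ge\frac{\delta^2}{32}.$$

*Step 2. Define the profile of the oscillation.* Set

$$m(u,v,a,b)=-4\delta^2\sum_{k,l}\frac{\chi_k(u)\chi_l(v)}{m_{kl}}\,g_{kl}(u+a,v+b),$$

$$w(u,v,a,b)=\{1+a\zeta'(u)\}\{1+b\zeta'(v)\}+m(u,v,a,b).$$

Then $|w-1|\le K\delta/\ell=KL^{-1/18}$, and $w$ is $K\delta^{-2}$-Lipschitz.

Whenever $\chi_k(u)\chi_l(v)\ne0$, the square $(u,v)+[-\delta,\delta]^2$ contains the support of $g_{kl}$. Consequently $\langle m\rangle_a=\langle m\rangle_b=0$, and

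$$\langle w\rangle_b=1+a\zeta'(u),\qquad\langle w\rangle_a=1+b\zeta'(v). \tag{C.3}$$

Write $T_a(u)=u+a\zeta(u)$, an increasing diffeomorphism of $J$. We claim that

$$\int_{J^2}\big\langle\psi(T_au,T_bv)\,w(u,v,a,b)\big\rangle_{a,b}\,\rho_c(du,dv)=\int_{J^2}\psi. \tag{C.4}$$

The left side is the sum of three terms.

- The product part of $w$, integrated against Lebesgue measure, gives $\int_{J^2}\psi$ by a change of variables for each $(a,b)$.
- The product part, integrated against $\rho_c-\mathrm{Leb}$, gives $\int\psi g$, because $\zeta=1$ near $I$.
- The term $m$ gives $-\sum_{k,l}\int\psi g_{kl}=-\int\psi g$, by the definition of $m_{kl}$.

This proves (C.4).

*Step 3. Insert the oscillation.* Let $N=\lceil L^{20}\rceil$. Let $\omega$ be a triangular wave with range $[-\delta,\delta]$ that completes $N$ periods on $J$ and vanishes at the endpoints of $J$. Extend it by zero. On each period its values are uniformly distributed on $[-\delta,\delta]$.

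Suppose $H(x,b)$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $x$. Freezing $x$ on each period shows that, for every interval $J'\subset J$,

$$\int_{J'}H\{x,\omega(x)\}\,dx=\int_{J'}\langle H(x,b)\rangle_b\,dx+O(\Lambda/N). \tag{C.5}$$

Define

$$\tilde c(x,y)=c(x,y)\,w\{u_c(x,y),v_c(x,y),\omega(y),\omega(x)\}.$$

This equals one outside $J^2$. For example, if $x\notin J$, then $u_c=x$, and $\zeta'(u_c)$, $\omega(x)$ and $m$ all vanish.

The function $c\,w(u_c,v_c,a,b)$ is bounded by $2L$. Its Lipschitz constant in $(x,y,a,b)$ is at most $KL^2\delta^{-2}\le L^3$. By (C.3), (C.5) and $\partial_xu_c=\partial_yv_c=c$, we have, uniformly in $(x,y)$,

$$\begin{aligned}\int_0^x\tilde c(s,y)\,ds&=T_{\omega(y)}\{u_c(x,y)\}+O(L^{-17}),\\ \int_0^y\tilde c(x,s)\,ds&=T_{\omega(x)}\{v_c(x,y)\}+O(L^{-17}).\end{aligned} \tag{C.6}$$

*Step 4. Restore the margins.* Let $r_1(x)=\int_0^1\tilde c\,dy-1$ and $r_2(y)=\int_0^1\tilde c\,dx-1$. Both are supported in $J$ and are $O(L^{-17})$ by (C.6). They have the same integral $\bar r$. With $\bar\zeta=\zeta/\int\zeta$, put

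$$c'(x,y)=\tilde c(x,y)-r_1(x)\bar\zeta(y)-\bar\zeta(x)r_2(y)+\bar r\,\bar\zeta(x)\bar\zeta(y).$$

Then $c'$ has uniform margins, equals one outside $J^2$, and satisfies $c'=\tilde c+O(L^{-17})$. Since $c\ge1/L$, we obtain $|c'/c-1|\le KL^{-1/18}$. In particular, $1/(2L)\le c'\le2L$. The Lipschitz constant of $c'$ is at most $KL^3N\le L^{24}$.

*Step 5. Bound the new error.* By (C.6), the contribution of $J^2$ to $\rho_{c'}(\psi)$ is

$$\int_{J^2}\psi\big(T_{\omega(y)}u_c,\ T_{\omega(x)}v_c\big)\,w\{u_c,v_c,\omega(y),\omega(x)\}\,c\,dx\,dy+O(L^{-17}).$$

Apply (C.5) first in $x$ and then in $y$, with $\Lambda=KL^3$. This turns the integral into the left side of (C.4), up to $O(L^{-17})$. Outside $J^2$, $\rho_{c'}$ is Lebesgue measure. Hence $\rho_{c'}(\psi)=\mathrm{Leb}(\psi)+O(L^{-17})$ for all test functions. By (C.1),

$$\|E_{c'}\|_\infty\le KL^{-17/2}\le(L^{24})^{-1/3}.\qquad∎$$

*Proof of Theorem 5.*

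*Step 1. Start from a checkerboard.* Divide $I$ into $M$ equal intervals $I_k$. For a permutation $\sigma$, put $\gamma_{kl}=M\mathbf 1\{l=\sigma(k)\}-1$ and

$$\bar c(x,y)=1+\sum_{k,l}\gamma_{kl}\mathbf 1_{I_k}(x)\mathbf 1_{I_l}(y).$$

The map $(u_{\bar c},v_{\bar c})$ sends each cell $I_k\times I_{\sigma(k)}$ affinely onto $I^2$. Therefore $\rho_{\bar c}=\mathrm{Leb}$.

Let $\sigma$ be the rank permutation of a sample of size $M$ from $C_0$. By uniform consistency of the empirical copula, we can fix $M$, $\sigma$ and a sufficiently long $I$ so that the copula of $\bar c$ is within $\varepsilon/2$ of $C_0$.

*Step 2. Make it positive and Lipschitz.* Define $c_0$ by replacing each $\mathbf 1_{I_k}(x)$ with $(1-s)\min\{1,\operatorname{dist}(x,I_k^c)/s\}$, and likewise in $y$. These functions have equal integrals, and $\gamma$ has zero row and column sums. So $c_0$ is a copula density.

For a constant $K'$ independent of $s$, we have $s\le c_0\le M$, $\operatorname{Lip}(c_0)\le K'/s$ and $\|c_0-\bar c\|_1\le K's$. By (C.1) and (C.2), $\|E_{c_0}\|_\infty$ is at most a constant times $\sqrt s$. Taking $K'\ge1$, we get $c_0\in\mathcal C(I,L_0)$ with $L_0=K'/s$ for all small $s$.

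*Step 3. Iterate.* Put $L_{k+1}=L_k^{24}$. The sum $\sum_kL_k^{-1/18}$ tends to zero with $s$. For small $s$, the successive intervals therefore stay inside $(0,1)$, and Lemma C.1 produces densities $c_k$ with

$$|c_{k+1}/c_k-1|\le KL_k^{-1/18},\qquad\|E_{c_k}\|_\infty\le L_k^{-1/3}.$$

They converge uniformly to a strictly positive copula density $c$, and $E_c=0$ by (C.2). As $s\to0$, we have $c/c_0\to1$ uniformly and $c_0\to\bar c$ in $L^1$. So the copula of $c$ is within $\varepsilon$ of $C_0$ for small $s$.

Finally, $c_{k+1}-c_k$ has supremum norm at most $2KML_k^{-1/18}$ and Lipschitz constant at most $2L_k^{24}$. Its Hölder seminorm of order $\beta$ is thus at most a constant times $L_k^{24\beta-(1-\beta)/18}$. This is summable for $\beta=1/500$. Giving $c$ standard normal margins completes the proof. ∎

## D Proofs for the Test Statistic

**Lemma D.1.** *Conditionally on the training set, $\|\mathbb E\Gamma+\theta_{ij}\|\le10h$. Under $H_0$,*

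$$\theta_{ij}=0,\qquad\|\mathbb E\Gamma\|\le25h^2,\qquad(\mathbb E\|\Gamma-A\|^2)^{1/2}\le23h.$$

*Proof.* Let $P$ be the law of $\mathbf W$. Let $Q_j$ be its law after $W_j$ is redrawn from $\hat q_j$, with density $\tilde q$. Then $\int(\sqrt{\tilde q}-\sqrt q)^2\le h^2$, and hence $\int|\tilde q-q|\le2h$.

The map $\mathbf e$ is bounded by one, is $3$-Lipschitz, and has integral zero. Put $f=\mathbf e(\hat F_i)$ and $g=\mathbf e(\hat F_j)$, with errors $\Delta f=f-\mathbf e(F_i)$ and $\Delta g=g-\mathbf e(F_j)$. Two distribution functions differ by at most the Hellinger distance between their laws. So both errors have $L^2(P)$ norm at most $3h$, and both are bounded by $2$.

Now $\mathbb E\Gamma=P\hat A-Q_i\hat A-Q_j\hat A$. We have $\|P\hat A-\theta_{ij}\|\le6h$, and replacing $Q_i$ or $Q_j$ by $P$ costs at most $2h$. This proves the first claim.

Under $H_0$, the variables $U,V,\mathbf Z$ are mutually independent, so $\theta_{ij}=0$. Set

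$$D_1=\Delta f\otimes g\otimes\Psi,\qquad D_2=f\otimes\Delta g\otimes\Psi.$$

Since $F_i$ does not depend on $w_j$ and $\hat P_jg=0$, we have $\hat P_j\hat A=\hat P_jD_1$. Similarly, $\hat P_i\hat A=\hat P_iD_2$. Therefore

$$\Gamma-A=(D_1-\hat P_jD_1)+(D_2-\hat P_iD_2)-\Delta f\otimes\Delta g\otimes\Psi. \tag{D.1}$$

Write $d=|\sqrt{\tilde q}-\sqrt q|$. The inequalities $|\tilde q-q|\le2d\sqrt q+d^2$ and $\tilde q\le2q+2d^2$ give

$$\|(P-Q_j)D_1\|\le6h^2+2h^2=8h^2,\qquad Q_j\|D_1\|^2\le18h^2+8h^2=26h^2.$$

The same bounds hold for $D_2$ and $Q_i$. The last term of (D.1) has mean of norm at most $9h^2$ and $L^2(P)$ norm at most $6h$. Summing, and applying Jensen's inequality to $\hat P_i$ and $\hat P_j$, gives the bounds $25h^2$ and $\{2(3+\sqrt{26})+6\}h\le23h$. ∎

### D.1 Proof of Theorem 6

Let bars denote averages over the test set. Under $H_0$, Lemma D.1 gives, conditionally on the training set,

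$$n_2\,\mathbb E\|\bar\Gamma-\bar A\|^2\le529h^2+625n_2h^4\stackrel p\to0.$$

For the sign-flipped averages, the corresponding bound is $529h^2$.

We use the central limit theorem and its conditional multiplier version in a separable Hilbert space (Ledoux and Talagrand, 1991, Chapter 10). For bounded, centered, i.i.d. elements, the normalized sum converges to a Gaussian element $\mathcal G$. Almost surely given these elements, the sum with independent uniform signs has the same limit.

Apply this to $A$. Its covariance is nonzero, so the distribution function $G$ of $\|\mathcal G\|$ is continuous. By Pólya's theorem and $B\to\infty$, both $p_B$ and $p_B^\circ$ equal

$$1-G(\sqrt{n_2}\,\|\bar A\|)+o_p(1).$$

This proves part 1. In part 2, the oracle feature is the same function of the data as under the null. Contiguity preserves convergence to zero in probability, so the claim follows.

For part 3, the Gaussian kernel embedding is injective on finite signed measures. Thus $\theta_{ij}=0$ would imply

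$$\mathbb E(\cos k\pi U\,\cos l\pi V\mid\mathbf Z)=0\qquad\text{for all }k,l\ge1.$$

The conditional margins are uniform, and cosine products span a dense subspace of $C([0,1]^2)$. Hence $U\perp\!\!\!\perp V\mid\mathbf Z$, contradicting Theorem 1 or Theorem 2. So $\theta_{ij}\neq0$.

Lemma D.1 and $\|\Gamma\|\le3$ now give $T_{ij}\stackrel p\to\|\theta_{ij}\|$. The conditional second moment of $T_{ij}^{(b)}$ is at most $9/n_2$, so $p_B\stackrel p\to0$ by Markov's inequality. ∎

### D.2 Proof of Corollary 7

The variable $\|\bar\Gamma-\mathbb E\Gamma\|$ has mean at most $3n_2^{-1/2}$. Changing one observation changes it by at most $6/n_2$. By the bounded differences inequality, it exceeds $t$ with probability at most $\alpha/p^2$. Take a union bound over the pairs. On the resulting event, Lemma D.1 gives $T_{ij}\le t+25\bar h^2$ for every non-edge and $T_{ij}\ge\|\theta_{ij}\|-10\bar h-t$ for every pair. ∎
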